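# Absolute continuity suffices for decomposition-based uncertainty analysis of well-posed systems with deterministic components

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Engineering teams often run their own components in advance, under guessed input distributions, and reweight the stored runs later to analyze the whole system. The system-level convergence proofs known to us rely on continuity or smoothness of the components. This paper gives a reweighting method that needs neither. The components may be arbitrary deterministic Borel maps between Polish spaces, and feedback is allowed. We assume that the coupled equations have a unique solution for almost every system input, that all inputs of each run are recorded, and that each component's true input distribution is absolutely continuous with respect to the sampled one. Then, with probability one, the estimated joint distribution converges weakly and the computed weights approach the exact importance weights in $\ell^1$. For feed-forward systems, absolute continuity is also necessary for the data to identify the answer among all Borel components. We further prove that no method is consistent in this generality when some inputs go unrecorded, and that no uniform convergence rate exists.

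KEY WORDS: uncertainty propagation; importance sampling; decomposition; feedback; random fields; universal consistency

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $f_m$, $P_m$ | Function and proposal distribution of Component $m$ |
| $F$ | Solution map of the system |
| $h_n$ | Bound on the cell diameter |
| $Q$, $Q^n$ | Target distribution of all variables, and its estimate |
| $r_m$, $W_m^i$ | Exact importance ratio and computed weight |
| $U_k^n$ | Probability unassigned after $k$ rounds |
| $\mathcal I_m$, $\mathcal O_m$, $\mathcal V_m$ | Indices of the inputs, outputs and all variables of Component $m$ |
| $\mathcal S$, $\mu$ | Indices and distribution of the system inputs |
| $\Gamma_m$, $\Gamma_m^n$ | True and empirical distributions of a stored run |
| $\Delta_n$ | Total error of the cell frequencies |
| $\sigma$ | Probability not covered by the proposals |

## 1. INTRODUCTION

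Large engineered systems are modeled by many groups, and joining their codes in one simulation is often impractical. Amaral, Allaire and Willcox [1] showed how to propagate uncertainty without doing so. Offline, each group evaluates its component at samples from a guessed *proposal* distribution. Online, the stored runs are reweighted to represent the *target* distribution that the component sees in the assembled system.

Theorem 1 of [1] states that the resulting estimates of all system variables converge in distribution. It assumes a feed-forward system of real variables, system inputs with densities, and components that are piecewise one-to-one and continuously differentiable. Its importance sampling step also requires each target to be absolutely continuous with respect to its proposal. We call this last condition *coverage*. Irregular components, feedback loops and random fields are left in [1] for future work.

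This paper shows that coverage is the only one of these assumptions that is needed, provided that the coupled equations have a unique solution for almost every input. We keep the offline phase of [1], with deterministic components and fully recorded runs, and replace the online phase. The conclusion also becomes stronger, because the method recovers the exact importance weights of every component.

Earlier work has extended the scheme in several directions. Liao and Willcox [2] applied it to domain decomposition for partial differential equations. Ghoreishi and Allaire [3] treated feedback by Gibbs sampling and importance resampling, and Carlberg et al. [4] by iterating component-level analyses. Density estimation was removed from the reweighting step in [5] by fitting distribution functions. Reygner and Touboul [6] removed it by showing that nearest neighbor weights minimize a Wasserstein distance. Touboul [7] composed such weights along acyclic graphs and obtained weak convergence under continuity assumptions on the components. That is the closest system-level result known to us. It uses a support condition in place of coverage and allows unrecorded noise inside components.

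More is known for a single change of measure. Nearest neighbor matching is consistent without smoothness under moment conditions [8], it estimates the density ratio [9], and its rates have been studied in detail [10, 11]. These results use samples from the target itself. A downstream component receives only an approximation of its target, and a discontinuous function can turn an arbitrarily small upstream error into a large one. For this reason nearest neighbor propagation can converge to the wrong answer under coverage (Section 4.3).

Our approach weights all components jointly, in successive rounds, each of which puts weight at most $1/n$ on any stored run. Some ingredients are borrowed. Capped weights appear in kernel mean matching [12]. Weights of small norm are used in [13, 14], and [14] proves their convergence to the exact weights for one change of measure. Couplings with penalized marginals appear in unbalanced multi-marginal transport [15]. The contribution here is the succession of rounds, the system-level theorem that it yields, and the accompanying impossibility results.

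Section 2 sets up the problem and Section 3 develops the method. Section 4 proves convergence and analyzes an *a posteriori* indicator. Section 5 shows what no method can achieve, and Section 6 concludes.

## 2. PROBLEM STATEMENT

We wish to find the joint distribution of all system variables from separate databases of component runs, with no further component evaluations.

**Definition 1**

A *system* has variables $x_1,\dots,x_d$, where $x_j$ lies in a Polish space $\mathcal X_j$ with at least two points. Write $\mathcal X_A=\prod_{j\in A}\mathcal X_j$, and $\mathcal X$ for the full product. Component $m\in\{1,\dots,M\}$ is a Borel map $f_m:\mathcal X_{\mathcal I_m}\to\mathcal X_{\mathcal O_m}$, where $\mathcal I_m$ and $\mathcal O_m$ are disjoint nonempty index sets. The sets $\mathcal O_m$ are pairwise disjoint, and the remaining indices form the nonempty set $\mathcal S$ of system inputs. Put $\mathcal V_m=\mathcal I_m\cup\mathcal O_m$ and $\mathcal V_0=\mathcal S$.

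A state $x\in\mathcal X$ is *consistent* if $x_{\mathcal O_m}=f_m(x_{\mathcal I_m})$ for all $m$. A *scenario* is a probability measure $\mu$ on $\mathcal X_{\mathcal S}$. The system is *well posed* under $\mu$ if every $s$ in some Borel set $G$ with $\mu(G)=1$ extends to exactly one consistent state $F(s)$. The *target* $Q$ is the distribution of $F(s)$ for $s\sim\mu$.

The map $F$ is Borel because its graph is Borel [16, Theorem 14.12]. A system is *feed-forward* if $\mathcal I_m\subset\mathcal S\cup\mathcal O_1\cup\dots\cup\mathcal O_{m-1}$ for all $m$. Such a system is always well posed.

The database of Component $m$ holds the runs $Z_m^i=(Y_m^i,f_m(Y_m^i))$ for $i\le n$. Here $Y_m^1,Y_m^2,\dots$ are drawn from a proposal $P_m$, and all draws are independent. Let $\Gamma_m$ be the distribution of a run and $\Gamma_m^n$ the empirical distribution of the database. The scenario is known in the online phase, and we set $\Gamma_0=\Gamma_0^n=\mu$. The proposals need not be known.

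For a finite measure $\nu$ on states, $|\nu|$ denotes its mass and $\nu_m$ its marginal on the variables $\mathcal V_m$.

**Definition 2**

The proposals *cover* the scenario if, for every $m\ge1$, the marginal $Q_{\mathcal I_m}$ of $Q$ on $\mathcal X_{\mathcal I_m}$ satisfies $Q_{\mathcal I_m}\ll P_m$.

With or without coverage, the Lebesgue decomposition gives a $P_m$-null Borel set $N_m$ and a finite Borel function $r_m\ge0$ such that $Q_{\mathcal I_m}=r_mP_m$ outside $N_m$. Let $Q^c$ be the restriction of $Q$ to $\{x:x_{\mathcal I_m}\notin N_m\text{ for all }m\}$. Regarding $r_m$ as a function of any vector that contains $x_{\mathcal I_m}$, we have $(Q^c)_m\le r_m\Gamma_m$. Define

$$\sigma=1-|Q^c|,\qquad \tau(R)=Q^c\big(\max_m r_m>R\big).\tag{1}$$

Then $\tau(R)\to0$ as $R\to\infty$. Coverage is equivalent to $\sigma=0$, and in that case $Q_m=r_m\Gamma_m$.

## 3. DECOMPOSITION-BASED UNCERTAINTY ANALYSIS IN ROUNDS

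### 3.1. Overview

Each group sorts its runs into small cells. The online phase then assigns the probability of the scenario to combinations of runs, one per component, whose shared variables fall in the same cells.

For discontinuous components, agreement within cells does not suffice, since the weight may collect on a shrinking set of unrepresentative runs. A cap on the weights prevents this, but no fixed cap accommodates an unbounded $r_m$. We therefore assign part of the probability with small weights, freeze it, and repeat on the remainder. The first $k$ rounds obey the cap $k/n$ however many rounds follow. Under coverage, they assign nearly all the probability once $k$ and $n$ are large.

### 3.2. Local uncertainty analysis

Every Polish space is homeomorphic to a $G_\delta$ subset of the Hilbert cube [16, Theorem 4.14]. We may thus give $\mathcal X_j$ a compatible metric, bounded by one, whose completion $\overline{\mathcal X}_j$ is compact and contains $\mathcal X_j$ as a Borel subset. Let $\rho$ be the maximum metric on any product of these spaces.

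For each level $\ell\ge0$, fix a finite Borel partition of each $\mathcal X_j$ into sets of diameter at most $2^{-\ell}$, trivial for $\ell=0$. Products of these sets are the *cells* of level $\ell$.

For $n\ge3$, let $\ell_n$ be the largest $\ell\le n$ at which every database occupies at most $n/\log n$ cells. Unless another level is named, cells have level $\ell_n$. Put

$$h_n=2^{-\ell_n},\qquad \Delta_n=\max_{1\le m\le M}\sum_a|\Gamma_m^n(a)-\Gamma_m(a)|,\tag{2}$$

where $a$ ranges over the cells of $\mathcal X_{\mathcal V_m}$. Neither quantity depends on the scenario.

**Lemma 1**

We have $h_n\to0$, and $\Delta_n\to0$ almost surely.

*Proof*

A fixed level has finitely many cells, so it passes the occupancy test for large $n$. Hence $h_n\to0$.

Fix $m$ and a level $\ell$. Let $p_a=\Gamma_m(a)$, let $D=\sum_a|\Gamma_m^n(a)-p_a|$, and let $K$ count the occupied cells. Then

$$\mathbb E|\Gamma_m^n(a)-p_a|\le\min\big(2p_a,\sqrt{p_a/n}\big)\le2\sqrt{p_a\min(p_a,1/n)},$$

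$$\mathbb EK=\sum_a\big(1-(1-p_a)^n\big)\ge\tfrac12\sum_a\min(np_a,1).$$

The Cauchy–Schwarz inequality gives $\mathbb ED\le(8\,\mathbb EK/n)^{1/2}$.

Changing one run changes $D$ and $K/n$ by at most $2/n$. By the bounded differences inequality [17], each differs from its mean by more than $n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. Take a union bound over $m$ and $\ell\le n$ and apply the Borel–Cantelli lemma. Almost surely, for large $n$,

$$\Delta_n\le(8/\log n+8n^{-1/4})^{1/2}+n^{-1/4}.\qquad\square$$

If $\varphi$ is constant on cells, then

$$\Big|\int\varphi\,d\Gamma_m^n-\int\varphi\,d\Gamma_m\Big|\le\Delta_n\sup|\varphi|.\tag{3}$$

Moreover, any fixed continuous function on a product of the $\overline{\mathcal X}_j$ is uniformly within $o(1)$ of a function constant on cells.

### 3.3. Sample weighting via quadratic programming

For a cell $c$ of $\mathcal X$, let $c_m$ be its projection on $\mathcal X_{\mathcal V_m}$. Given masses $\pi(c)\ge0$, put

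$$\pi_m(a)=\sum_{c:\,c_m=a}\pi(c),\qquad w_m(a)=\frac{\pi_m(a)}{\Gamma_m^n(a)},\qquad 0\le m\le M.$$

We require $\pi_m(a)=0$ whenever $\Gamma_m^n(a)=0$, and then set $w_m(a)=0$. Each $w_m$ is regarded as a function constant on cells.

A *budget* is a function $b:\mathcal X_{\mathcal S}\to[0,1]$ that is constant on cells. One round solves

$$\text{maximize}\quad J_n(\pi)=|\pi|-\frac12\sum_{m=0}^M\int w_m^2\,d\Gamma_m^n\quad\text{subject to}\quad w_0\le b.\tag{4}$$

The feasible set is compact and contains zero, so a maximizer exists. Ties are broken by any fixed rule. If a maximizer has $\pi(c)>0$, then decreasing $\pi(c)$ is feasible, so $\partial J_n/\partial\pi(c)=1-\sum_mw_m(c_m)\ge0$. Every maximizer therefore satisfies

$$0\le w_m\le1.\tag{5}$$

**Algorithm 1: Weighting in rounds.**

**Data:** The scenario $\mu$ and the cell frequencies of the databases.
**Result:** Cell masses $\pi_1^n,\dots,\pi_n^n$.

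1. Set $b_1^n=1$.
2. For $k=1,\dots,n$, solve (4) with budget $b_k^n$. Call the solution $\pi_k^n$ and its weight functions $w_{k,m}^n$. Set $b_{k+1}^n=b_k^n-w_{k,0}^n$.

The probability unassigned after $k$ rounds is

$$U_k^n=\int b_{k+1}^n\,d\mu=1-\sum_{l\le k}|\pi_l^n|.\tag{6}$$

### 3.4. Recovering the dependence among variables

An *assembly* consists of an input $s$ and one stored run $i_m$ of each component. Its *state* $x$ is given by $x_{\mathcal S}=s$ and $x_{\mathcal O_m}=f_m(Y_m^{i_m})$. Its *mismatch* is $\max_m\rho(x_{\mathcal I_m},Y_m^{i_m})$.

**Algorithm 2: Drawing an assembly.**

**Data:** The scenario, the databases and the output of Algorithm 1.
**Result:** A random assembly.

1. With probability $\pi_k^n(c)$, select round $k$ and cell $c$. Draw $s$ from $\mu$ conditioned on $c_0$, and draw each $i_m$ uniformly among the runs in $c_m$.
2. With the remaining probability $U_n^n$, draw $s$ from $b_{n+1}^n\mu/U_n^n$. Take the lexicographically first indices that minimize the mismatch.

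Given the data, let $Q^n$ be the distribution of the state, and let $W_m^i$ be the probability that $i_m=i$. These are the outputs of the method.

The input $s$ has distribution exactly $\mu$, because $\sum_kw_{k,0}^n+b_{n+1}^n=1$. Round $k$ contributes $w_{k,m}^n(Z_m^i)/n$ to $W_m^i$. In Step 1 the state lies in $c$ and the mismatch is at most $h_n$. We identify $\pi_k^n$ with the part of $Q^n$ that comes from round $k$.

The method imposes no conditional independence. The next lemma explains why the dependence among variables is nevertheless recovered. From here through Section 4.2, the system is well posed under $\mu$.

**Lemma 2**

Let $\nu$ be a finite measure on $\overline{\mathcal X}$ with $\nu_m\ll\Gamma_m$ for $0\le m\le M$. Then $\nu=v_0(x_{\mathcal S})\,Q^c$, where $v_0=d\nu_0/d\mu$.

*Proof*

For $m\ge1$, the measure $\Gamma_m$ is concentrated on the Borel set $\{(y,f_m(y)):y\notin N_m\}$. Hence $\nu$-almost every $x$ has $x_{\mathcal V_m}$ in this set for all $m\ge1$, and has $x_{\mathcal S}\in G$. The sets $\mathcal V_0,\dots,\mathcal V_M$ contain every index. Such an $x$ is therefore a consistent state in $\mathcal X$, so $x=F(x_{\mathcal S})$.

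It follows that $\nu$ is the image of $v_0\mu$ under $F$, which is $v_0(x_{\mathcal S})Q$. It is also concentrated on the set that defines $Q^c$. $\square$

### 3.5. Behavior of the rounds

For a Borel function $b:\mathcal X_{\mathcal S}\to[0,1]$, let $\mathcal D(b)$ be the set of measures $\nu$ on $\overline{\mathcal X}$ such that $\nu_m=v_m\Gamma_m$ for $0\le m\le M$, with $0\le v_m\le1$ and $v_0\le b$ almost everywhere. The population version of the objective in (4) is

$$J(\nu)=|\nu|-\frac12\sum_{m=0}^M\|v_m\|_{L^2(\Gamma_m)}^2.$$

**Lemma 3**

For every $\nu\in\mathcal D(b)$ and every budget $b'$, the optimal value of (4) with budget $b'$ is at least

$$J(\nu)-\Delta_n\sum_{m=1}^M\|v_m\|_\infty-\|b-b'\|_{L^1(\mu)}.$$

*Proof*

By Lemma 2, the cells carry all the mass of $\nu$. Put $\pi(c)=0$ if $\nu(c)=0$. Otherwise put

$$\pi(c)=\nu(c)\min\Big\{1,\ \min_{m\ge1}\frac{\Gamma_m^n(c_m)}{\Gamma_m(c_m)},\ \frac{b'(c_0)\mu(c_0)}{\nu_0(c_0)}\Big\},$$

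where all denominators are positive. For $0\le m\le M$ and $\nu_m(a)>0$,

$$\pi_m(a)\le\nu_m(a),\qquad \pi_m(a)\le\nu_m(a)\frac{\Gamma_m^n(a)}{\Gamma_m(a)}.$$

Also $\pi_0(a)\le b'(a)\mu(a)$, so $\pi$ is feasible. In the sums below, cells with $\nu_m(a)=0$ are omitted. Multiplying the two displayed bounds and applying Jensen's inequality gives

$$\int w_m^2\,d\Gamma_m^n\le\sum_a\frac{\nu_m(a)^2}{\Gamma_m(a)}\le\|v_m\|_{L^2(\Gamma_m)}^2.$$

The mass removed from $\nu$ satisfies

$$|\nu|-|\pi|\le\sum_{m\ge1}\sum_a\frac{\nu_m(a)}{\Gamma_m(a)}\big(\Gamma_m(a)-\Gamma_m^n(a)\big)_++\sum_a\big(\nu_0(a)-b'(a)\mu(a)\big)_+.$$

The first term is at most $\Delta_n\sum_{m\ge1}\|v_m\|_\infty$. The second is at most $\|b-b'\|_{L^1(\mu)}$, because $\nu_0(a)\le\int_ab\,d\mu$. $\square$

**Lemma 4**

Suppose that $\Delta_n\to0$ and that budgets $b^n$ converge to $b$ in $L^1(\mu)$. Let $\pi^n$ be a measure on $\mathcal X$ whose cell masses solve (4) with budget $b^n$, with weight functions $w_m^n$. Then $J$ has a unique maximizer $\pi$ on $\mathcal D(b)$. Moreover, $\pi^n\to\pi$ weakly on $\overline{\mathcal X}$, and $w_m^n\to d\pi_m/d\Gamma_m$ strongly in $L^2(\Gamma_m)$ for every $m$.

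*Proof*

Consider any subsequence. By compactness of $\overline{\mathcal X}$ and (5), it has a further subsequence along which $\pi^n\to\pi$ weakly and each $w_m^n\to w_m$ weakly in $L^2(\Gamma_m)$. The limits satisfy $0\le w_m\le1$ and $w_0\le b$.

Let $g$ be continuous on $\overline{\mathcal X}_{\mathcal V_m}$. Approximating $g$ by functions constant on cells and using (3), we obtain

$$\int g\,d(\pi^n)_m=\int g\,w_m^n\,d\Gamma_m+o(1).$$

Hence $\pi_m=w_m\Gamma_m$ and $\pi\in\mathcal D(b)$. Equations (3) and (5) also give

$$J_n(\pi^n)=|\pi^n|-\frac12\sum_m\|w_m^n\|_{L^2(\Gamma_m)}^2+o(1).\tag{7}$$

Lemma 3 and weak lower semicontinuity of the norm now yield

$$\sup_{\mathcal D(b)}J\le\liminf J_n(\pi^n)\le\limsup J_n(\pi^n)\le J(\pi).$$

Thus $\pi$ is a maximizer and $J_n(\pi^n)\to J(\pi)$. Since $|\pi^n|\to|\pi|$, Equation (7) shows that $\sum_m\|w_m^n\|^2\to\sum_m\|w_m\|^2$. In the Hilbert space $\bigoplus_mL^2(\Gamma_m)$, weak convergence with convergence of norms implies strong convergence.

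The set $\mathcal D(b)$ is convex and the squared norm is strictly convex. Two maximizers therefore have the same density $v_0$, and they coincide by Lemma 2. All subsequential limits agree, so the whole sequence converges. $\square$

**Lemma 5**

For all $n\ge3$, $k\le n$ and $R\ge1$,

$$U_k^n\le\sigma+\tau(R)+2MR\Delta_n+\exp\Big(-\frac{k}{2(M+1)R}\Big).\tag{8}$$

*Proof*

Put $t=1/((M+1)R)$ and, for $k\ge1$,

$$\nu=t\,b_k^n(x_{\mathcal S})\,\mathbf 1\{\max_mr_m\le R\}\,Q^c.$$

Its densities satisfy $v_0\le tb_k^n$ and $v_m\le tR$ for every $m$. Hence $\nu\in\mathcal D(b_k^n)$ and $\|v_m\|_{L^2(\Gamma_m)}^2\le tR|\nu|$, which gives $J(\nu)\ge|\nu|/2$. By (1) and (6), $|\nu|\ge t(U_{k-1}^n-\sigma-\tau(R))$.

Write $A=\sigma+\tau(R)+2MR\Delta_n$. Lemma 3 with $b=b'=b_k^n$ gives

$$U_{k-1}^n-U_k^n=|\pi_k^n|\ge J_n(\pi_k^n)\ge\frac{|\nu|}2-MtR\Delta_n\ge\frac t2(U_{k-1}^n-A).$$

Thus $U_k^n-A\le(1-t/2)(U_{k-1}^n-A)$. Iterating from $U_0^n=1$ proves (8). $\square$

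## 4. CONVERGENCE ANALYSIS AND A POSTERIORI INDICATOR

This section proves the main theorem, interprets the unassigned probability, and gives two examples.

### 4.1. Convergence

**Theorem 1**

Let a system as in Definition 1 be well posed under $\mu$, and let the proposals cover $\mu$. Then the following statements hold.

(i) Almost surely,

$$\int\rho\big(x,F(x_{\mathcal S})\big)\,Q^n(dx)\to0.\tag{9}$$

In particular, $Q^n\to Q$ weakly on $\mathcal X$. One event of probability one serves for all scenarios that satisfy the hypotheses.

(ii) Almost surely, for every component $m$,

$$\sum_{i=1}^n\Big|W_m^i-\frac1n\,\frac{dQ_{\mathcal I_m}}{dP_m}(Y_m^i)\Big|\to0.\tag{10}$$

(iii) For every product of Borel sets $B=B_1\times\dots\times B_d$, almost surely $Q^n(B)\to Q(B)$.

*Proof*

Work on the event $\{\Delta_n\to0\}$, which has probability one and does not depend on $\mu$. We first describe the limits of the rounds, without using coverage.

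Apply Lemma 4 by induction on $k$. For each fixed $k$ it gives limits $\pi_k^n\to\pi_k$ weakly, $w_{k,m}^n\to w_{k,m}$ in $L^2(\Gamma_m)$, and $b_{k+1}^n\to b_{k+1}$ in $L^1(\mu)$. Put $\Pi_k=\pi_1+\dots+\pi_k$. Lemma 2 gives $\Pi_k=(1-b_{k+1}(x_{\mathcal S}))Q^c\le Q^c$. Consequently $U_k^n\to U_k:=1-|\Pi_k|\ge\sigma$. Letting $n$, then $k$, then $R$ tend to infinity in (8), we find

$$\lim_{k\to\infty}U_k=\sigma.\tag{11}$$

Under coverage, $Q^c=Q$ and $U_k\to0$.

*Part (i).* The measure $Q^n$ is $\sum_{l\le k}\pi_l^n$ plus a positive measure of mass $U_k^n$. Likewise $Q$ is $\Pi_k$ plus a positive measure of mass $U_k$. For $g$ continuous on $\overline{\mathcal X}$, it follows that

$$\limsup_n\Big|\int g\,dQ^n-\int g\,dQ\Big|\le2U_k\sup|g|.$$

Letting $k\to\infty$ shows that $Q^n\to Q$ weakly on $\overline{\mathcal X}$.

Given $\varepsilon>0$, Lusin's theorem provides a compact $H\subset G$ with $\mu(H)\ge1-\varepsilon$ on which $F$ is continuous. Let $\psi(x)=\rho(x,F(x_{\mathcal S}))$ if $x_{\mathcal S}\in H$, and $\psi(x)=0$ otherwise. This function is bounded and upper semicontinuous on $\overline{\mathcal X}$, and it vanishes $Q$-almost everywhere. The portmanteau theorem gives $\int\psi\,dQ^n\to0$.

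Since $Q^n(x_{\mathcal S}\notin H)\le\varepsilon$ and $\rho\le1$, we obtain (9). Under $Q^n$, the state $F(x_{\mathcal S})$ has distribution $Q$, so (9) implies weak convergence on $\mathcal X$.

*Part (ii).* Fix $m$ and $k$, and put $g^n=\sum_{l\le k}w_{l,m}^n$. This function is constant on cells and bounded by $k$. It converges in $L^1(\Gamma_m)$ to $g=d(\Pi_k)_m/d\Gamma_m$. From $\Pi_k\le Q$ we get $g\le r_m$ and $\|r_m-g\|_{L^1(\Gamma_m)}=U_k$.

The numbers $W_m^i-g^n(Z_m^i)/n$ are nonnegative and sum to $U_k^n$. Choose $\varphi$ continuous on $\overline{\mathcal X}_{\mathcal V_m}$ with $\|\varphi-r_m\|_{L^1(\Gamma_m)}\le\varepsilon$. The sum in (10) is at most

$$U_k^n+\int|g^n-\varphi|\,d\Gamma_m^n+\int|\varphi-r_m|\,d\Gamma_m^n.$$

Approximating $\varphi$ on cells and using (3), the middle term tends to $\|g-\varphi\|_{L^1(\Gamma_m)}\le U_k+\varepsilon$. By the strong law of large numbers, the last term almost surely has a limit of at most $\varepsilon$. The upper limit in (10) is thus at most $2U_k+2\varepsilon$. Let $k\to\infty$, and let $\varepsilon\to0$ along a sequence.

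*Part (iii).* For $j\in\mathcal O_m$, the $j$th marginal of $Q^n$ puts weight $W_m^i$ on the $j$th variable of run $i$. Part (ii) and the strong law give $\int g(x_j)\,dQ^n\to\int g(x_j)\,dQ$ almost surely for each bounded Borel $g$. For $j\in\mathcal S$ the two integrals are equal.

Choose continuous $\varphi_j:\mathcal X_j\to[0,1]$ with $\int|\varphi_j-\mathbf 1_{B_j}|(x_j)\,dQ\le\varepsilon$. We have $|\mathbf 1_B-\prod_j\varphi_j|\le\sum_j|\mathbf 1_{B_j}-\varphi_j|$, and part (i) applies to $\prod_j\varphi_j$. Hence $\limsup|Q^n(B)-Q(B)|\le2d\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. $\square$

Part (i) says that the assembled state approaches the true state for the same input. Part (ii) says that each group obtains the weights it would have used with exact knowledge of its target. Part (iii) includes failure probabilities, with no condition on the boundary of the failure set.

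The proof does not use the choice of indices in Step 2 of Algorithm 2. That choice lets the method also handle continuous components without coverage, which is the setting of nearest neighbor methods [6, 7].

**Proposition 1**

Coverage is not assumed here.

(a) Let the system be feed-forward. Suppose that, for $\mu$-almost every $s$ and every $m$, the point $F(s)_{\mathcal I_m}$ lies in the support of $P_m$ and is a continuity point of $f_m$. Then (9) holds almost surely.

(b) Let each $\mathcal X_j$ be $[0,1]$ with the usual metric and dyadic partitions. Suppose that each $f_m$ is $L$-Lipschitz and that each $P_m$ has a density bounded away from zero. Suppose also that $F$ is defined everywhere and that, for some $\Lambda$ and all $x$,

$$\rho(x,F(x_{\mathcal S}))\le\Lambda\max_m\rho\big(x_{\mathcal O_m},f_m(x_{\mathcal I_m})\big).\tag{12}$$

Put $d_*=\max_m|\mathcal I_m|$. Then, almost surely, the integral in (9) is $O((\log n/n)^{1/d_*})$, uniformly over all scenarios.

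*Proof*

Let $e_n(s)$ be the least mismatch available for input $s$. Every assembly returned with this input has mismatch at most $\max(h_n,e_n(s))$.

(a) Almost surely, the sequence $(Y_m^i)_i$ is dense in the support of $P_m$. Fix $s$ as in the hypothesis, and choose for each $m$ the stored input nearest to $F(s)_{\mathcal I_m}$. By continuity, the mismatch of this assembly tends to zero, so $e_n(s)\to0$.

Now take any assemblies with input $s$ whose mismatch tends to zero. If $x_{\mathcal I_m}\to F(s)_{\mathcal I_m}$, then $Y_m^{i_m}$ has the same limit, so $x_{\mathcal O_m}\to F(s)_{\mathcal O_m}$. Induction on $m$ gives $x\to F(s)$, and bounded convergence gives (9).

(b) Put $\eta_n=(\log n/n)^{1/d_*}$. The graph of $f_m$ meets $O(2^{\ell d_*})$ cells of level $\ell$, so $h_n=O(\eta_n)$.

For large $n$, divide each input space into at most $n$ cubes of side $O(\eta_n)$, each with proposal probability at least $3\log n/n$. Some cube is empty with probability at most $Mn^{-2}$. Almost surely, all cubes are therefore occupied for large $n$. Choosing nearest stored inputs as in (a) gives $\sup_se_n(s)=O(\eta_n)$.

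For the state of an assembly, the maximum in (12) is at most $L$ times the mismatch. The claim follows. $\square$

### 4.2. *A posteriori* indicator

The numbers $U_k^n$ play the role that the effective sample size plays in [1]. By (5), any $j$ runs of a component have total weight at most $kj/n+U_k^n$. A small $U_k^n$ at moderate $k$ thus certifies that the weights have not degenerated. In the limit, the indicator also measures how much of the target the data leave undetermined.

**Theorem 2**

Let the system be well posed under $\mu$, with or without coverage.

(a) Almost surely, $\lim_{k\to\infty}\lim_{n\to\infty}U_k^n=\sigma$.

(b) Let a second system have the same spaces, index sets and run distributions $\Gamma_m$, and be well posed under $\mu$ with target $Q'$. Then $\sup_B|Q(B)-Q'(B)|\le\sigma$, where $B$ ranges over the Borel subsets of $\mathcal X$.

(c) If the system is feed-forward, some such second system attains equality.

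*Proof*

Part (a) is Equation (11).

For (b), the marginals of $Q^c$ are absolutely continuous with respect to the $\Gamma_m$, and $(Q^c)_0\le\mu$. Lemma 2, applied in the second system, gives $Q^c\le Q'$. Thus $Q$ and $Q'$ both dominate a measure of mass $1-\sigma$.

For (c), let $f_m'$ equal $f_m$ outside $N_m$ and differ from it at every point of $N_m$. To do this measurably, fix distinct outputs $z_0,z_1$, and on $N_m$ return $z_1$ where $f_m=z_0$ and $z_0$ elsewhere. The new system is feed-forward. It has the same $\Gamma_m$, because $P_m(N_m)=0$. The states that are inconsistent for it have probability $\sigma$ under $Q$ and zero under $Q'$. $\square$

Hence, among feed-forward systems with Borel components, the distribution of the data determines the target if and only if coverage holds. The method converges in every case in which the target is so determined.

### 4.3. Convergence examples

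*A system on which nearest neighbors fail.* Let the system input $\xi$ be uniform on $[0,1]^3$. Components 1 and 2 both return the first coordinate of $\xi$ and have uniform proposals. Component 3 receives their outputs $(u,v)$ and returns $\mathbf 1\{u=v\}$. Its proposal is the equal mixture of the uniform distributions on the unit square and on its diagonal. Coverage holds with $r_m\le2$, and the true output is always 1. By Theorem 1, our estimate of the probability of output 1 tends to one.

Suppose instead that each component is replaced by its nearest stored run in Euclidean distance. Given $\xi$, the nearest stored input has density at most $n\exp(-c(n-1)|y-\xi|^3)$ at $y$, for some $c>0$. Integrating out two coordinates shows that $u$ and $v$, which are conditionally independent, have conditional densities bounded by $O(n^{1/3})$. With $\delta=n^{-2/5}$, this gives $\Pr(|u-v|\le\delta)\to0$.

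Since $n\delta^2\to\infty$, with probability tending to one Component 3 has a stored input within $\delta/2$ of $(u,v)$. When $|u-v|>\delta$, the diagonal is farther away than that. The nearest neighbor estimate therefore tends in probability to zero.

*A switching feedback loop driven by a random field.* Let $\kappa\in C[0,1]$ be a Brownian path and $\zeta$ an independent standard normal variable. For any Borel $g:\mathbb R\to\{0,\frac12\}$, consider the components

$$T=\max\kappa-u,\qquad u=g(\zeta)T+\zeta.$$

The unique solution is

$$T=\frac{\max\kappa-\zeta}{1+g(\zeta)},\qquad u=\frac{g(\zeta)\max\kappa+\zeta}{1+g(\zeta)}.$$

Given $\kappa$, the variable $u$ has a density, and given $\zeta$, so does $T$. Proposals that keep the distributions of $\kappa$ and $\zeta$ and draw $u$ and $T$ as independent standard normals therefore cover the scenario. Theorem 1 applies.

## 5. IMPOSSIBILITY RESULTS

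This section shows that Theorem 1 cannot be extended to unrecorded inputs and cannot be given a uniform rate.

### 5.1. Unrecorded inputs

A component whose private random inputs are not stored behaves as a stochastic simulator. Consider the three-component layout of [1],

$$\xi_4=f_1(\xi_1,\xi_2),\qquad\xi_5=f_2(\xi_2,\xi_3),\qquad\xi_6=f_3(\xi_4,\xi_5).$$

Let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $[0,1]$, and let all proposals be uniform on the unit square. Suppose that the databases omit $\xi_1$ and $\xi_3$.

Under coverage, the distribution of the data still determines that of $\xi_6$, because $\xi_4$ and $\xi_5$ are independent given $\xi_2$. Nevertheless, no method estimates it consistently for all components. The proof uses random functions as in the slow-rate constructions of [18, Chapter 7], and it hides dependence in fine digits as in [19].

**Theorem 3**

In this setting there is a Borel $f_3:[0,1]^2\to\{0,1\}$ with the following property. No sequence of estimators $\hat p_n$ converges in probability to $p=\Pr(\xi_6=1)$ for all Borel $f_1,f_2:[0,1]^2\to[0,1]$ under which $(\xi_4,\xi_5)$ has a bounded density. The bound may depend on the system. The estimators may be randomized and may know $f_3$, the scenario and the proposals.

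*Proof*

Split the binary digits of a number in $[0,1]$ into consecutive blocks, where block $j\ge1$ has $j+2$ digits. Identify its values with $\mathbb Z_{q_j}$, where $q_j=2^{j+2}$. Let $f_3(u,v)=1$ exactly when $u$ and $v$ agree in some block.

*Tables.* A table of length $L$ is a map $T:\{0,\dots,L-1\}\to\mathbb Z_q$. For $t\in[0,1)$, put

$$T[t]=T(\lfloor Lt\rfloor)+\lfloor qLt\rfloor\pmod q.$$

For fixed $T$ and uniform $t$, the value $T[t]$ is uniform. For a uniformly random $T$, the values at fixed arguments that consult distinct entries are independent and uniform.

From the digits of $\xi_2$, extract independent uniform variables $t_j,t_j',t_j''$ for $j\ge1$. Let $L_0=1$, with $L_1,L_2,\dots$ chosen below. Take tables $A_j,B_j$ of length $L_{j-1}$ with values in $\mathbb Z_{q_j}$, and a table $\Theta_j$ of length $L_j$ with values in $\mathbb Z_2$. Set

$$\alpha_j=A_j[t_j],\qquad\beta_j=B_j[t_j'],\qquad\theta_j=\Theta_j[t_j''].$$

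*Two kinds of system.* In the system $\Sigma_\infty$, the $j$th blocks of $(\xi_4,\xi_5)$ are $(\alpha_j,\beta_j)$ if $\theta_j=0$, and $(\beta_j,\alpha_j)$ otherwise. For every choice of tables, $(\xi_4,\xi_5)$ is uniform on the square. Hence $p\le\sum_j1/q_j=1/4$.

The system $\Sigma_j$ agrees with $\Sigma_\infty$ in the blocks before $j$. In block $j$, each component replaces $\theta_j$ by its own fair bit, taken from $\xi_1$ or $\xi_3$. All later blocks are independent and uniform, taken from the other digits of $\xi_1$ and $\xi_3$.

In $\Sigma_j$, the pairs of blocks are independent and only pair $j$ is not uniform. The density of $(\xi_4,\xi_5)$ is therefore at most $q_j^2$. The $j$th blocks agree whenever the two bits differ, so $p\ge1/2$.

*Choice of lengths.* Suppose that $\hat p_n$ is consistent. The system $\Sigma_j$ uses only the tables $A_l,B_l$ with $l\le j$ and $\Theta_l$ with $l<j$. Once $L_0,\dots,L_{j-1}$ are fixed, there are finitely many such systems. Choose $n_j>n_{j-1}$, starting from $n_0=0$, so that all of them satisfy

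$$\Pr(\hat p_{n_j}>3/8)\ge1-2^{-j}.$$

Then put $L_j=6\cdot2^jn_j^2$.

*Contradiction.* Draw all tables independently and uniformly, and consider sample size $n_j$. The tables not used by $\Sigma_j$ are $\Theta_l,A_{l+1},B_{l+1}$ for $l\ge j$, each of length $L_l$. The probability that two of the $2n_j$ runs of Components 1 and 2 consult the same entry of one of these tables is at most

$$\sum_{l\ge j}\frac3{L_l}\binom{2n_j}2\le\sum_{l\ge j}2^{-l}=2^{1-j}.$$

Condition on the tables used by $\Sigma_j$ and on values of $\xi_2$ for which no such collision occurs. The values read from the remaining tables are then independent and uniform. Each of these runs displays only one of $\xi_4$ and $\xi_5$. The data therefore have the same conditional distribution under $\Sigma_\infty$ as under $\Sigma_j$; the database of Component 3 does not depend on the tables.

Averaging over the tables gives

$$\mathbb E\,{\Pr}_{\Sigma_\infty}(\hat p_{n_j}>3/8)\ge1-3\cdot2^{-j}.$$

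For every choice of tables, consistency and $p\le1/4$ force the probability on the left to tend to zero. By bounded convergence its average tends to zero too, which is a contradiction. $\square$

### 5.2. Absence of a uniform rate

**Proposition 2**

Consider two-component chains on $[0,1]$ with uniform input, uniform proposals, fully recorded runs, piecewise affine components, and coverage with $r_m\le2$. Let $p$ be the probability that the final output equals 1. For every $n$ and every estimator, the supremum of $\mathbb E|\hat p_n-p|$ over these systems is at least $1/2$.

*Proof*

Cut $[0,1]$ into $L$ equal intervals, and choose the left or right half of each by independent fair coins. Let $f_1$ map each interval affinely onto its chosen half. Let $f_2$ be the indicator either of the chosen halves, so that $p=1$, or of the other halves, so that $p=0$.

Some interval contains stored inputs of both components with probability at most $n^2/L$. If none does, flipping the coins of the intervals sampled by Component 2 exchanges the data of the two cases. Averaged over the coins, the two data distributions are thus within $n^2/L$ in total variation. The two average risks then sum to at least $1-n^2/L$. Let $L\to\infty$. $\square$

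## 6. CONCLUSION

For well-posed systems with deterministic Borel components and fully recorded runs, coverage suffices for convergent decomposition-based uncertainty analysis. The method recovers the joint distribution and the exact importance weights, without assumptions of smoothness, invertibility, finite dimension or feed-forward structure. For feed-forward systems, coverage is also necessary in this class, and the limit of the unassigned probability equals the largest total variation error that the data leave possible. Theorem 3 gives a practical reason to store random seeds with each run, since without them no method has the same guarantee.

The theorem concerns a new online phase and makes no claim about the kernel density procedure of [1] under the weaker hypotheses. The programs (4) and the search in Algorithm 2 can grow exponentially with the number of components, and we have not tested the method numerically. Efficient implementations on sparse systems, and sharp rates for restricted classes of discontinuous components, remain open.

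## REFERENCES

1. Amaral S, Allaire D, Willcox K. A decomposition-based approach to uncertainty analysis of feed-forward multicomponent systems. *International Journal for Numerical Methods in Engineering* 2014; **100**(13):982–1005.
2. Liao Q, Willcox K. A domain decomposition approach for uncertainty analysis. *SIAM Journal on Scientific Computing* 2015; **37**(1):A103–A133.
3. Ghoreishi SF, Allaire DL. Adaptive uncertainty propagation for coupled multidisciplinary systems. *AIAA Journal* 2017; **55**(11):3940–3950.
4. Carlberg K, Guzzetti S, Khalil M, Sargsyan K. The network uncertainty quantification method for propagating uncertainties in component-based systems. arXiv:1908.11476, 2019.
5. Amaral S, Allaire D, Willcox K. Optimal $L_2$-norm empirical importance weights for the change of probability measure. *Statistics and Computing* 2017; **27**(3):625–643.
6. Reygner J, Touboul A. Reweighting samples under covariate shift using a Wasserstein distance criterion. *Electronic Journal of Statistics* 2022; **16**(1):3278–3314.
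7. Touboul A. *Model of margin, margin sensitivity analysis and uncertainty quantification in graphs of functions in complex industrial systems*. PhD thesis, École des Ponts ParisTech, 2021.
8. Sharpnack J. On $L^2$-consistency of nearest neighbor matching. *IEEE Transactions on Information Theory* 2023; **69**(6):3978–3988.
9. Lin Z, Ding P, Han F. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 2023; **91**(6):2187–2217.
10. Holzmann H, Meister A. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.
11. Viel S. Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027, 2026.
12. Huang J, Smola AJ, Gretton A, Borgwardt KM, Schölkopf B. Correcting sample selection bias by unlabeled data. *Advances in Neural Information Processing Systems* 2007; **19**:601–608.
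13. Zubizarreta JR. Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association* 2015; **110**(511):910–922.
14. Hirshberg DA, Wager S. Augmented minimax linear estimation. *Annals of Statistics* 2021; **49**(6):3206–3227.
15. Beier F, von Lindheim J, Neumayer S, Steidl G. Unbalanced multi-marginal optimal transport. *Journal of Mathematical Imaging and Vision* 2023; **65**:394–413.
16. Kechris AS. *Classical Descriptive Set Theory*. Springer: New York, 1995.
17. McDiarmid C. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press: Cambridge, 1989; 148–188.
18. Devroye L, Györfi L, Lugosi G. *A Probabilistic Theory of Pattern Recognition*. Springer: New York, 1996.
19. Shah RD, Peters J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 2020; **48**(3):1514–1538.
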